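# The Price of Not Knowing the Discovery Probabilities in MDPs with Unawareness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an MDP with unawareness, a decision maker (DM) finds new actions by exploring, and a function $D$ gives the probability that an attempt succeeds. We ask how much it is worth to know $D$. Suppose that the DM has a prior over MDPs, can return to her start state, and can tell whether her current state still hides an action. If $D$ depends only on the number of failed attempts, then on every task a learner that is not given $D$ needs only $O_\epsilon(B\log B)$ steps to come within $\epsilon$ of the best learner that knows $D$ and has $B$ steps. This bound is optimal and does not depend on the size of the MDP. It extends the Luby–Sinclair–Zuckerman restart theorem from a single discovery to arbitrary tasks. If $D$ also varies with the state and the number of hidden actions, and the DM sees that number, then $O_\epsilon(B\log^3B)$ steps suffice to compete with the optimum for the lower envelope of $D$, and $\Omega(B(\log B/\log\log B)^2)$ can be necessary. If she cannot tell whether an action remains, $\Omega(B^{3/2})$ steps can be necessary. We count steps of interaction, not computation.

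## 1 INTRODUCTION

A Markov decision process (MDP) lists every action available to the decision maker (DM). Halpern, Rong, and Saxena [7] (HRS from now on) drop this requirement. In their *MDPs with unawareness* (MDPUs), some actions are hidden, and the DM looks for them by playing an *explore* action. A function $D$ describes her chance of success. HRS show that the growth of $\sum_t D(1,t)$ governs whether, and how fast, she can learn to play near-optimally. They close by asking what she should do when that goal is out of reach, and point to learning on a budget.

The function $D$ is an input to their algorithm. Yet it describes how hard it is to find things that the DM has never thought of, so she is unlikely to know it. This matters little if she has time to explore everywhere, but it matters a great deal on a budget. Consider a mathematician choosing between an approach that needs any one of many lemmas and an approach that needs all of a few. Which to try, how long to spend on each lemma, and when to return to an abandoned one all depend on $D$. She may not be able to estimate $D$ in advance, since the places where she could gather data may become accessible only after other discoveries. Nor can she repeat an experiment: a search that has gone badly stays that way.

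We show that ignorance of $D$ nevertheless costs only a logarithmic factor in time. The DM has an arbitrary prior over MDPs and an arbitrary bounded payoff. She can reset to the start state, and she is told whether her current state still hides an action. The benchmark is the best adaptive learner that knows $D$ and has $B$ steps.

- If $D$ depends only on the number of failed attempts, one learner comes within $\epsilon$ of the benchmark, for all such $D$, in $O_\epsilon(B\log B)$ steps (Theorem 5.1). This is optimal (Example 4.1). No regularity of $D$ is assumed, and $\sum_tD(t)$ may converge.
- Suppose that $D$ also depends on the state and on the number of hidden actions, and that the DM sees this number. Then $O_\epsilon(B\log^3B)$ steps suffice to come within $\epsilon$ of the benchmark for the lower envelope of $D$ (Theorem 6.1). One logarithm is no longer enough (Theorem 4.3).
- If the DM is not told whether an action remains, the slowdown can be $\Omega(\sqrt B)$ (Theorem 4.2).

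Our learners repeatedly solve planning problems in which the discovery probabilities are given. We make no claim about the computational cost of doing so.

The closest earlier result is due to Luby, Sinclair, and Zuckerman [10]. Given unlimited independent runs of a randomized algorithm, they obtain *one* success within a logarithmic factor of the time needed when the run-time distribution is known, and they prove that this factor is necessary. Their result has been refined [2, 14] and applied to tree search [12], but the goal remains one success among independent runs. Theorem 5.1 says that this simplest task is already the worst. The factor does not grow when many discoveries must fit together, or when they give access to one another through any number of stages.

Work on budgeted learning [3, 4, 11] assumes a known statistical model. Later work on unawareness treats continuous control [13], factored MDPs [8], and the discovery of states [17], and does not compare a learner with the best informed learner for each task. Horizon-free regret bounds for parametric MDPs [16] suggest that some polylogarithmic slowdown should be possible, although they assume that every episode starts afresh. The difficulty in Theorem 5.1 is to lose just one logarithm. There are about $\log B$ unknown parameters, so we can afford only a constant number of episodes for each, and cannot afford a union bound over their errors.

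Section 2 reviews MDPUs and two probabilistic tools, and Section 3 defines the problem. Section 4 contains the lower bounds. Sections 5 and 6 give the two learning algorithms, and Section 7 concludes.

## 2 PRELIMINARIES

**MDPUs:** Each state of a finite MDP $M$ has a set of initially known actions and a list of hidden actions. The explore action leaves the state unchanged, and each play of it is an *attempt*. Suppose that $j\ge1$ hidden actions remain at $s$. Then the $t$th attempt at $s$ since the last discovery there reveals the next action on the list with probability $D(j,t,s)$. We call $t$ the *index* of the attempt. We say that $D$ is *homogeneous* if $D(j,t,s)=D(t)$ for all $j\geq 1$ and $s$.

**Hellinger distance:** For $x,y\in[0,1]$, let
$$H^2(x,y)=(\sqrt x-\sqrt y)^2+(\sqrt{1-x}-\sqrt{1-y})^2 .$$
The function $H$ is a metric. Its square is at most $2$, is at most the Kullback–Leibler divergence between the two Bernoulli laws, and satisfies
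$$H^2(x,y)\le \frac{(x-y)^2}{y(1-y)}. \tag{1}$$

**Adaptive sums:** Let $X_e$ be independent Bernoulli variables with mean $\theta$, and write $Y(\mathcal A)=\sum_{e\in\mathcal A}(X_e-\theta)$. Suppose that a set $\mathcal A$ of bounded size is built adaptively, with the membership of each $e$ decided before anything about $X_e$ is seen. Orthogonality of martingale increments gives
$$E\,Y(\mathcal A)^2=\theta(1-\theta)\,E|\mathcal A|. \tag{2}$$

## 3 BUDGETED LEARNING WITH UNAWARENESS

**Definition 3.1:** A *task* consists of a finitely supported prior on MDPs $M$ as above, with a common start state $s_0$, and a payoff function $u$. When learning ends, the DM chooses a decision $\sigma$ and receives $u(M,\sigma)\in[0,1]$. The set of permitted decisions is finite and nonempty. It is determined by the states and actions that she is aware of, and grows with them.

For example, $\sigma$ may be a policy that uses known actions, and $u$ its normalized average reward or the indicator that it is near-optimal. The prior may be a point mass, and it may correlate different states. Learners always know the task. Unless we say otherwise, we assume the following.

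- **(A1)** The DM can return to $s_0$ in one step. This does not erase discoveries or failed attempts.
- **(A2)** She is told whether her current state has a hidden action left.

For nonhomogeneous $D$, we strengthen (A2) to **(A2′)**: she is told how many are left.

Let $\mathrm{Opt}(D,B)$ be the largest expected payoff of a learner that knows $D$ and takes at most $B$ steps. Moves, resets, and attempts each count as one step. Throughout, $B\ge2$.

A *search* is the sequence of attempts to find one particular hidden action. We attach to each search an infinite sequence of independent coins, one for each index. The search ends at the first successful coin. Under our assumptions, the biases of the coins tossed in a history $h$ are the same for every $M$ consistent with $h$. Hence the posterior on $M$ does not depend on $D$, and neither does
$$f(h)=\max_\sigma E[u(M,\sigma)\mid h].$$
Information and permitted decisions only accumulate, so $f$ is a submartingale along any run. Our learners finish by choosing a decision that attains $f$.

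A *trial* $(t',t]$ makes attempts $t'+1,\dots,t$ in one search, stopping at the first success. An *episode* starts at $s_0$ and follows a *plan*. A plan is a finite decision tree made of trials and *ordinary steps* (known actions and resets). It sees whether a trial succeeded, but not at which index. We treat the observations that accompany a discovery as a separate, free, ordinary step.

A *model* assigns a success probability to each kind of trial. Given a history, it defines a law for the execution of a plan: $M$ is drawn from the posterior, and trials succeed independently. Ordinary steps have the same conditional law in every model.

**Lemma 3.2:** *Fix a history, a plan, and two models. Charge each trial the value of $H^2$ between its two success probabilities. If the total charge on every branch is at most $\eta\le1$, then the two laws are within $\sqrt\eta$ in total variation.*

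**Proof:** The affinity of two laws $P,Q$ is $\sum_\omega\sqrt{P(\omega)Q(\omega)}$. We claim that a subtree whose branches have charge at most $r$ has affinity at least $1-r/2$. Ordinary steps preserve this bound. A trial of charge $a$ gives affinity at least $(1-a/2)(1-(r-a)/2)\ge1-r/2$, so the claim follows by induction. Finally, laws with affinity $A$ are within $\sqrt{1-A^2}$ in total variation. ∎

## 4 LOWER BOUNDS

We start with the argument of Luby, Sinclair, and Zuckerman [10], restated for MDPUs.

**Example 4.1:** Known actions lead from $s_0$ to $B$ states, each with one hidden action. The payoff is 1 if any of these is found. For each of the $d=\Theta(\log B)$ integers $i\ge0$ with $2^i\le B/12$, let $D_i(2^i)=12\cdot2^i/B$, and let $D_i$ vanish elsewhere. A DM who knows $i$ can make $2^i$ attempts at each of at least $B/(6\cdot2^i)$ states. Thus $\mathrm{Opt}(D_i,B)\ge1-e^{-2}>0.8$.

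Now take any learner with $T$ steps. In a run where all attempts fail, let $n_i$ be the number of states that get at least $2^i$ attempts. Then $\sum_i2^in_i\le2T$. Under $D_i$, the learner succeeds with probability at most $12\cdot2^iE[n_i]/B$, whose average over $i$ is at most $24T/(Bd)$. Payoff $1/2$ under every $D_i$ therefore requires $T=\Omega(B\log B)$. ∎

Some assumption like (A1) is unavoidable. Suppose that the first move is an irreversible choice between a sure payoff of $1/2$ and a state whose hidden action is worth 1. However long it runs, a learner loses at least $1/4$ under $D\equiv0$ or under $D\equiv1$. Assumption (A2) is also needed.

**Theorem 4.2:** *Without (A2), for all large $B$ there are a task and a family of homogeneous functions $D$ with $\mathrm{Opt}(D,B)\ge0.9$ such that obtaining payoff $1/2$ under all of them requires $\Omega(B^{3/2})$ steps.*

**Proof:** Let $m=\lfloor c\sqrt B\rfloor$ for a small constant $c$. A one-way corridor of length $\lfloor B/2\rfloor$ leads to a hub. The hub has $m$ doors to dead ends, and is joined in both directions to $\lfloor B/8\rfloor$ leaves. A prize is visible behind a uniformly random door $z$, and the payoff is 1 for naming $z$. Each leaf independently has a useless hidden action with probability $e^{-z/m}$.

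For $y\in\{1,\dots,m\}$, let $D_y(1)=e^{-y/m}$ and $D_y(t)=0$ for $t>1$. The first attempt at a leaf succeeds with probability $e^{-(y+z)/m}$. Consecutive values of this probability differ by $\Omega(1/m)$. By Chebyshev's inequality, a DM who knows $y$ and tries every leaf identifies $z$ with probability at least $0.9$.

If $y$ is uniform and unknown, the leaves carry information only about $y+z$. A learner with $T$ steps opens at most $k=3T/B$ doors and names one more. For each of the $2m-1$ values of $y+z$, it thus covers at most $k+1$ of the $m^2$ pairs $(y,z)$. Its payoff is at most $2(k+1)/m$. ∎

A state-dependent $D$ can single out one state among arbitrarily many, so no learner can compete with full knowledge of it. We compare instead with a homogeneous lower bound $\underline D$, the role that $D(1,t)$ plays in [7]. Even then, one logarithm does not suffice.

**Theorem 4.3:** *Assume (A1) and (A2′). For all large $B$ there are a task and a family of pairs $D\ge\underline D$, with $\underline D$ homogeneous and $\mathrm{Opt}(\underline D,B)\ge0.9$, such that obtaining payoff $1/2$ under every $D$ in the family requires $\Omega(B(\log B/\log\log B)^2)$ steps.*

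**Proof:** Let $d$ be the largest integer with $R^{10d}\le B$, where $R=d^{10}$. Then $d=\Theta(\log B/\log\log B)$. For $1\le i\le2d$, put
$$t_i=R^{2i},\qquad p_i=R^{i-2d-1},\qquad N_i=\lfloor B/(10dt_i)\rfloor .$$
Note that $N_ip_i\ge R$.

A *lock* of type $(i,y)$ is a hub joined in both directions to $N_i$ leaves, each with one hidden action. The hub has a prime number of exits, greater than $B^2$. One secret exit leads onward, and the rest lead to $s_0$. The names of the hidden actions are shares of the secret in Shamir's scheme [15], with threshold $\lceil N_ip_i(1+(y-\frac12)/d)\rceil$. That many shares determine the secret, and fewer are independent of it. Different locks are independent.

*Gate* $(\ell,r)$ is a lock of type $(2r-1,\ell)$ followed by one of type $(2r,d-\ell)$. A one-way corridor of length $\lfloor B/2\rfloor$ leads to junction 1. At junction $\ell\le d$, the DM makes a one-way choice among the gates $(\ell,1),\dots,(\ell,d)$, all of which lead to junction $\ell+1$. The payoff is 1 for reaching junction $d+1$.

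For a permutation $z$ of $\{1,\dots,d\}$, let $y_{2r-1}=z(r)$ and $y_{2r}=d-z(r)$. Put $\underline D(t_i)=p_i(1+y_i/d)$. Call a lock of type $(i,y)$ *shut* if $y_i<y$. At its leaves, let $D(t_{i'})=2p_{i'}$ for all $i'$, except that $D(t_i)=p_i(1+(y-1)/d)$ if the lock is shut. Both functions vanish at all other indices, and $D\ge\underline D$.

A DM who knows $\underline D$ takes gate $(\ell,z^{-1}(\ell))$ at each junction, and makes $t_i$ attempts at every leaf of a lock of type $(i,y)$. This takes at most $B$ steps. By Chebyshev's inequality, she fails at a given lock with probability $O(d^2/R)$. So $\mathrm{Opt}(\underline D,B)=1-o(1)$.

Now consider a learner with $T\le Bd^2$ steps under $D$, and a shut lock of type $(i,y)$. The number of its leaves whose search would succeed by index $t_i$ is binomial, with mean at most $N_ip_i(1+(y-1)/d+4/R)$. The expected number of later discoveries is at most
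$$\sum_{i'>i}2p_{i'}T/t_{i'}=O(d^3N_ip_i/R).$$
By the inequalities of Chebyshev and Markov, the threshold is reached with probability $O(d^4/R)$. There are $2d^2$ locks, and the chance of ever guessing an exit without enough shares is $O(T/B^2)$. We may therefore make all shut locks impassable, changing the payoff by $o(1)$.

Let $z$ be uniform. What the learner sees in gate $(\ell,r)$ depends on $z$ only through the sign of $z(r)-\ell$, and the gate is passable only if $z(r)=\ell$. On first reaching junction $\ell$, even given $z^{-1}(1),\dots,z^{-1}(\ell-1)$, she faces $d-\ell+1$ equally likely candidates. Trying a wrong one says nothing about the others. The number of wrong gates that she must enter in order to finish thus dominates a sum of independent uniform variables on $\{0,\dots,d-\ell\}$. This sum exceeds $d^2/8$ with probability $1-o(1)$, and each wrong gate costs another trip along the corridor. ∎

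## 5 LEARNING WITHOUT KNOWING THE DISCOVERY PROBABILITIES

We now show that Example 4.1 is the worst case.

**Theorem 5.1:** *Assume (A1) and (A2). For every task, every $B$, and every $0<\epsilon\le1/2$, there is a learner that takes $O(\epsilon^{-10}B\log(B/\epsilon))$ steps and, under every homogeneous $D$, has expected payoff at least $\mathrm{Opt}(D,B)-\epsilon$. The implied constant is absolute.*

We prove the bound with $O(\epsilon)$ in place of $\epsilon$, which suffices after rescaling.

The idea is as follows. While the DM has opened few searches, she can afford to pursue each one to a distant cutoff at once. Everything below the cutoff is then described by a single number. As she opens more searches, she must lower the cutoff. By that time she has more data about the range of indices being split off than a $B$-step learner would use. So at any moment only one parameter is poorly known.

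### The algorithm

Put
$$\eta=\epsilon^2/20,\qquad \zeta=\epsilon^4,\qquad W=16B/\epsilon^5,\qquad K=\lceil\epsilon^{-4}\log_2(B/\epsilon)\rceil .$$
The algorithm keeps a *cutoff* $t$ and a partition of $(t,B]$ into intervals called *blocks*. It *opens* a search with the trial $(0,t]$, and continues an unfinished search with the trial given by the next block. It keeps an estimate $\hat x$ of the success probability of an opening trial. For each block $G$, it keeps an estimate $\hat\theta_G$ and an integer $n_G$.

The run is divided into *levels*, of sizes $N=1,2,4,\dots$. A level may span many episodes, and has three stages.

1. Take the first $N$ searches opened at this level. Let $\hat c(v)$ be the number of attempts of index at most $v$ in their opening trials. If $N\le B$ and $\hat c(t)>2W$, let $t'=\max\{v:\hat c(v)\le W\}$; we call this a *cut*. Otherwise let $t'=t$.
2. Take the next $N$ searches opened. Let $n$ be the number whose first $t'$ attempts fail.
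3. Wait for the current episode to end. If there was a cut, create the block $G=(t',t]$ with $n_G=n$ (halting if $n=0$). Set $\hat x:=1-n/N$, $t:=t'$, and $N:=2N$.

The $n_G$ searches counted in stage 2 are samples of the trial $G$, and form its *batch* 0. Later trials of $G$ are divided, in order, into batches $b=1,2,\dots$ of size $2^bn_G$. Between episodes, $\hat\theta_G$ is set to the success frequency in the last complete batch.

Write $m_G$ for the number of trials of $G$ in an episode. A plan is *legal* if on every branch it takes at most $B$ ordinary steps, opens at most $\min(N,B)$ searches, and has $\sum_Gm_G/n_G\le\zeta$.

Let $P_x$ be the model that uses $x$ for opening trials and $\hat\theta_G$ for the blocks. Define
$$\beta(x)=1+NH^2(x,\hat x),\qquad \lambda(x)=\lceil\eta N/\beta(x)\rceil .$$
Call $x$ *promising* if some legal plan opens at least $\lambda(x)$ searches with $P_x$-probability at least $\epsilon$. The promising values form a closed set, since there are finitely many deterministic legal plans and $\lambda$ is lower semicontinuous.

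As in $E^3$ [9], each episode either exploits or explores.

> **TAPER**$(B,\epsilon)$:
>
> Set $t:=B$, $N:=1$, $\hat x:=1/2$.
>
> Repeat $K$ times:
>
> - Reset, and toss a fair coin.
> - If heads, *exploit*: run a legal plan that maximizes the expected final value of $f$ under $P_{\hat x}$.
> - If tails and some value is promising, *explore*: take a promising $x$ with least $\beta(x)$, and run a plan witnessing that it is promising.
> - Update the level and the estimates.
>
> Return a decision attaining $f$. Stop early if $KW/\epsilon$ steps have been used.

We ignore the limit on steps until the end of the proof.

### The cutoffs

Let $\tau$ be the index of the first successful coin of a search. Put $\bar F(v)=\Pr(\tau>v)$ and
$$c(v)=E\min(\tau,v)=\sum_{w=0}^{v-1}\bar F(w).$$
For a cut that leads to $G=(t',t]$, let $\theta_G$ be the true success probability of $G$, and let $\bar n_G=N\bar F(t')$.

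The run is *regular* as long as neither of the following has been violated.

- **(R1)** At each level with $N\le B$, we have $|\hat c(v)-Nc(v)|\le W/4$ for all $v\le t$.
- **(R2)** After each cut, $\bar n_G/2\le n\le2\bar n_G$.

We declare the upper bound in (R2) violated as soon as the count exceeds it, before the offending search makes attempt $t'+1$.

**Lemma 5.2:** *While the run is regular, $\min(N,B)\,c(t)\le5W$, and every cut satisfies $W/2\le Nc(t')\le5W/4$. The whole run is regular with probability $1-O(B/W)$.*

**Proof:** Consider a level with $N\le B\le W/16$ at which (R1) holds. If there is no cut, then $Nc(t)\le9W/4$. If there is a cut, then $W-N<\hat c(t')\le W$, which gives the bounds on $Nc(t')$. Either way, the next level starts with $Nc(t)\le5W$, as does the first level. Once $N>B$, the cutoff no longer changes. This proves the first statement.

Given the history at the start of a stage, the next $N$ searches to be opened have independent lengths distributed as $\tau$. (Complete the stage with imaginary searches if the run ends first.)

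The function $Nc$ has increments at most $W/16$ and is at most $5W$ on $[0,t]$. So there is a grid of $O(1)$ points in $[0,t]$, including both ends, between which it increases by at most $W/8$. Since $\hat c$ and $c$ are monotone, (R1) holds if the error at each grid point is at most $W/8$. We have $\mathrm{Var}\,\hat c(v)\le tNc(t)$, so (R1) fails with probability $O(tNc(t)/W^2)$. Over the levels that share a cutoff $t$, these bounds form a geometric series with sum $O(t/W)$.

At a cut, $t\bar n_G\ge N(c(t)-c(t'))\ge7W/4-5W/4=W/2$. By Chebyshev's inequality, (R2) fails with probability at most $4/\bar n_G\le8t/W$.

Finally, $\hat c$ is concave, $\hat c(0)=0$, and $\hat c(t')<\hat c(t)/2$. Hence $t'<t/2$, and the distinct cutoffs sum to at most $2B$. ∎

In the next two lemmas, cuts and batches are those of the run stopped when it ceases to be regular. Thus batch $b$ of $G$ never has more than $2^{b+1}\bar n_G$ members, and it has at least $2^{b-1}\bar n_G$ if it yields an estimate.

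### The informed learner cannot find our errors

Fix an optimal $B$-step learner for $D$. The *shadow* is a run of this learner with the same $M$ and the same coins as TAPER, but with independent randomness for its transitions. Let $u^*$ be its payoff, so that $Eu^*=\mathrm{Opt}(D,B)$.

For a block $G=(t',t]$, let $\mathcal U_G$ be the set of searches that TAPER had not opened when it computed $t'$. Let $\mathcal S_G$ be the set of searches in $\mathcal U_G$ in which the shadow makes attempt $t'+1$. Let $Z_G$ be the sum of $H^2(\hat\theta,\theta_G)$ over the estimates $\hat\theta$ yielded by all batches of $G$.

With about $\log B$ blocks, some estimates will typically be poor. The shadow sees the same coins, so it might seem able to concentrate on exactly those blocks. The following lemma rules this out, and takes the place of a union bound.

**Lemma 5.3:** *The event $\mathcal E$ that*
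$$\sum_G|\mathcal S_G|/\bar n_G\le\zeta/2\qquad\text{and}\qquad\sum_G|\mathcal S_G|\,Z_G\le\eta$$
*has probability $1-O(\epsilon)$.*

**Proof:** Fix a cut, and condition on TAPER's history at that moment. The coins of the searches in $\mathcal U_G$ are still fresh.

Let $a(v)$ be the expected number of these searches in which the shadow makes attempt $v$. Then $a(v+1)\le a(v)(1-D(v))$. Hence
$$a(v)\ge E|\mathcal S_G|\;\bar F(v-1)/\bar F(t')\qquad\text{for }v\le t'.$$
Let $I_G=\{v\le t':c(v)>c(t')/2\}$. Since $\sum_{v\in I_G}\bar F(v-1)\ge c(t')/2$, Lemma 5.2 gives
$$\sum_{v\in I_G}a(v)\ \ge\ \frac{Nc(t')}{2}\cdot\frac{E|\mathcal S_G|}{\bar n_G}\ \ge\ \frac W4\cdot\frac{E|\mathcal S_G|}{\bar n_G}.$$
If $v\in I_G$, then $W/4<Nc(v)\le5W/4$. As $N$ is a power of 2, each index lies in at most three of the sets $I_G$. The shadow makes at most $B$ attempts. Removing the conditioning and summing over cuts, we get
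$$E\sum_G|\mathcal S_G|/\bar n_G\le12B/W. \tag{3}$$

Condition on a cut again, and drop the subscript $G$. Put $\nu=\theta(1-\theta)$. If $\nu=0$ then $Z=0$, so assume that $\nu>0$. For $e\in\mathcal U$, let $X_e$ indicate that some coin of $e$ with index in $G$ succeeds.

Let $\mathcal A$ be batch $b$. Then $\mathcal A=\mathcal A_2\setminus\mathcal A_1$, where $\mathcal A_1\subseteq\mathcal A_2$ are the sets of searches in $\mathcal U$ in which TAPER has made attempt $t'+1$ by the start and by the end of the batch. (Use the end of the stopped run if it comes first.) Therefore
$$Y(\mathcal A)=Y(\mathcal A\setminus\mathcal S)+Y(\mathcal S\setminus\mathcal A_1)-Y(\mathcal S\setminus\mathcal A_2).$$
Each term is an adaptive sum for a suitable order of revealing the coins.

For the first term, run the whole shadow and then continue TAPER. Applying (2) conditionally on the shadow gives
$$E\big[|\mathcal S|\,Y(\mathcal A\setminus\mathcal S)^2\big]\le2^{b+1}\bar n\,\nu\,E|\mathcal S|.$$
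For the other two terms, run TAPER to the start or the end of the batch, and then run the shadow. By (2),
$$E\,Y(\mathcal S\setminus\mathcal A_i)^2\le\nu E|\mathcal S|\qquad(i=1,2).$$
By (1), the batch contributes at most $Y(\mathcal A)^2/(\nu\,4^{b-1}\bar n^2)$ to $Z$. It follows that
$$E\big[|\mathcal S|\,Z\,\mathbf 1\{|\mathcal S|\le\bar n\}\big]\le\sum_{b\ge0}\frac{3(2^{b+1}+2)}{4^{b-1}}\cdot\frac{E|\mathcal S|}{\bar n}=O\!\left(\frac{E|\mathcal S|}{\bar n}\right).$$
By (3), the sum of these expectations over all cuts is $O(B/W)$.

The first condition in $\mathcal E$ implies that $|\mathcal S_G|\le\bar n_G$ for every $G$. Markov's inequality now gives $\Pr(\mathcal E^c)=O(B/(W\zeta)+B/(W\eta))=O(\epsilon)$. ∎

### Few episodes are informative

Consider an episode that starts while the run is regular. Let $x^*=\Pr(\tau\le t)$, $\beta^*=\beta(x^*)$, and $\lambda^*=\lambda(x^*)$. Let $P$ be the true model, and put
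$$L=\sum_Gm_GH^2(\hat\theta_G,\theta_G).$$
The episode is *informative* if it opens at least $\lambda^*$ searches or has $L>\eta$.

To *clip* a plan is to stop it just before it would become informative. A clipped plan opens at most $\eta N/\beta^*$ searches. If $\beta(x)\le\beta^*$, the triangle inequality gives $H^2(x,x^*)\le4\beta^*/N$. The total charge in Lemma 3.2 is then at most $5\eta=\epsilon^2/4$, so
$$\|P-P_x\|_{TV}\le\epsilon/2\quad\text{for every clipped plan and every }x\text{ with }\beta(x)\le\beta^*. \tag{4}$$
In particular, (4) applies to $x=\hat x$ and to $x=x^*$.

At most $KB$ searches are opened in all, so there are at most $J=1+\log_2(KB)$ levels.

**Lemma 5.4:** *The expected number of informative episodes that start while the run is regular is $O((J+K\zeta)/\eta)$.*

**Proof:** A level ends once $2N$ searches have been opened. So it has at most $2\beta^*/\eta+1$ episodes that open $\lambda^*$ or more. At the first level, $\beta^*\le3$. At any later level, $\hat x$ is the mean of $N/2$ independent samples taken after the cutoff was chosen, so $E\beta^*\le3$ by (1). These episodes thus number $O(J/\eta)$ in expectation.

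Next we bound the sum of $L$ over all episodes. Let $\mathcal A$ be batch $b$ of $G$. Its estimate is used during the next batch and the remainder of one episode, hence for at most $3|\mathcal A|$ trials. By (1), it contributes at most
$$\frac{3\,Y(\mathcal A)^2}{\theta_G(1-\theta_G)\,2^{b-1}\bar n_G},$$
and it contributes nothing if $\theta_G\in\{0,1\}$. By (2), the expected contribution is at most 12, given that the batch is begun.

Each block has its batch 0 and at most one unfinished later batch. At most $K\zeta$ later batches are finished, since every episode has $\sum_Gm_G/n_G\le\zeta$. The expected sum of $L$ is therefore at most $12(2J+K\zeta)$. Dividing by $\eta$ bounds the expected number of episodes with $L>\eta$. ∎

### Proof of Theorem 5.1

Let $h_k$ be the history at the start of episode $k$. Call a regular $h_k$ *settled* if $x^*$ is not promising and the exploiting plan is informative with $P$-probability less than $\epsilon/2$. Let $k^*$ be the first episode that starts at a settled history and exploits, with $k^*=\infty$ if there is none.

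*Such an episode probably occurs.* Suppose that $x^*$ is promising. The value $x$ chosen for exploring has $\beta(x)\le\beta^*$, and hence $\lambda(x)\ge\lambda^*$. Its plan is informative with $P_x$-probability at least $\epsilon$, and by (4) with $P$-probability at least $\epsilon/2$.

Taking the coin into account, every episode $k\le k^*$ that starts at a regular history has probability at least $\epsilon/4$ of being informative or of being $k^*$. By Lemma 5.4,
$$\frac{\epsilon K}4\,\Pr(k^*=\infty\text{ and the run is regular})\le1+O\big((J+K\zeta)/\eta\big).$$
Our parameters and Lemma 5.2 then give $\Pr(k^*=\infty)=O(\epsilon)$.

*Such an episode does as well as the shadow.* Fix a settled $h_k$, and consider the following *replay* of the optimal informed learner from $s_0$. Its ordinary steps are really taken. Its attempts are answered from the record when possible. When it needs an unrecorded attempt, we make the next trial in that search. If the trial succeeds, we draw the index of the success from its true conditional law.

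Every action that the simulated learner knows has really been discovered, so the replay is a randomized plan. Given $h_k$, the simulated run and $M$ have the same joint law under $P$ as the shadow and $M$.

Stop the replay before it becomes illegal, and clip it. Call the result $\pi'$. The replay's trials of a block $G$ all belong to searches in $\mathcal S_G$. So on $\mathcal E$, the replay has $\sum_Gm_G/n_G\le\zeta$ and $L\le\eta$. It takes at most $B$ ordinary steps and opens at most $B$ searches, and $\lambda^*\le N$. Thus, on $\mathcal E$, the plan $\pi'$ finishes the simulation unless it is clipped at its $\lambda^*$th opening.

That event has $P_{x^*}$-probability less than $\epsilon$, because $x^*$ is not promising. By (4), its $P$-probability is less than $3\epsilon/2$. When the simulation finishes, its decision is available to us. Hence
$$E_P^{\pi'}f\ \ge\ E[u^*\mathbf 1_{\mathcal E}\mid h_k]-3\epsilon/2 .$$

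Let $\pi$ be the exploiting plan. Since $h_k$ is settled, (4) shows that $\pi$ is informative with $P_{\hat x}$-probability less than $\epsilon$. We apply (4) to the uninformative executions of $\pi$, then the optimality of $\pi$, and then (4) to $\pi'$:
$$E_P^{\pi}f\ \ge\ E^{\pi}_{P_{\hat x}}f-\tfrac32\epsilon\ \ge\ E^{\pi'}_{P_{\hat x}}f-\tfrac32\epsilon\ \ge\ E_P^{\pi'}f-2\epsilon .$$
The event $k^*=k$ is determined by $h_k$ and an independent coin, and $f$ is a submartingale. So the expected final payoff is at least
$$E\big[u^*\mathbf 1_{\mathcal E}\mathbf 1\{k^*<\infty\}\big]-\tfrac72\epsilon\ \ge\ \mathrm{Opt}(D,B)-O(\epsilon),$$
where we used Lemma 5.3.

*The limit on steps is rarely reached.* By Lemma 5.2 and (R2), a trial of $G=(t',t]$ has expected length at most $c(t)/\bar F(t')\le10W/n_G$. An episode that starts at a regular history therefore has expected length at most
$$1+B+5W+10\zeta W\le7W.$$
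By Markov's inequality and Lemma 5.2, the limit is reached with probability $O(\epsilon)$. Finally, $KW/\epsilon=O(\epsilon^{-10}B\log(B/\epsilon))$. ∎

**Remark 5.5:** The learner need not be told $B$. Run TAPER for $B=2,4,8,\dots$ in turn, each time from an empty history, answering from the record any attempt that has already been made. Each run has the law that it would have on its own, and the decision based on the whole history is at least as good in expectation. So one learner meets the bound for all $B$.

**Remark 5.6:** Theorem 5.1 allows some uncertainty about the number of actions. Suppose that each state has a known number of potential hidden actions. Each exists, if its predecessors do, independently with the same unknown probability $p$. Suppose also that the payoff does not depend on undiscovered actions. A missing action then behaves like a search that never succeeds. Multiplying $\Pr(\tau=v)$ by $p$ for every finite $v$ gives an equivalent homogeneous problem that satisfies (A2).

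## 6 STATE-DEPENDENT DISCOVERY

We now allow an arbitrary $D(j,t,s)$. Success frequencies no longer estimate anything useful, since easy searches can mask hard ones.

**Theorem 6.1:** *Assume (A1) and (A2′). For every task, every $B$, and every $0<\epsilon\le1/2$, there is a learner that takes $O(\epsilon^{-3}B\log^2B\,\log(B/\epsilon))$ steps and has the following property. Under every $D$, its expected payoff is at least $\mathrm{Opt}(\underline D,B)-\epsilon$ for every homogeneous $\underline D$ such that $\underline D(t)\le D(j,t,s)$ for all $j\ge1$, $t$, and $s$.*

Let $d=\lfloor\log_2B\rfloor+1$. In this section the blocks are fixed. For $0\le i<d$, block $i$ consists of the indices $2^i,\dots,2^{i+1}-1$, and a trial of it costs $2^i$. Ordinary steps cost 1, and plans cost at most $2B$.

Let $Q=\lceil2B/\epsilon\rceil$ and $\Gamma=\{0,1/Q,\dots,1-1/Q\}$. Each $\theta\in\Gamma^d$ is a model. Let $V_\theta(h)$ be the largest expected final value of $f$ in an episode that follows history $h$, under the model $\theta$.

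Obtain $\theta^*$ by rounding the block probabilities of $\underline D$ down to $\Gamma$. Every real trial of block $i$ succeeds with conditional probability at least $\theta_i^*$. The next lemma is a form of the strong monotonicity studied by Guo et al. [5].

**Lemma 6.2:** *In any model, the optimal continuation value after a trial succeeds is at least that after it fails. Moreover, for any learner that uses these trials, $E\,V_{\theta^*}(h_k)\ge\mathrm{Opt}(\underline D,B)-\epsilon$ for every $k$.*

**Proof:** After a success, the DM can follow the plan for failure. She simulates further trials of that search with her own coins, and uses the discovered action once a simulated trial succeeds. This proves the first claim.

Completing every block that is begun at most doubles the number of attempts in a search. So a plan of cost $2B$ can replay an optimal learner for $\underline D$. Rounding changes its value by at most $2B/Q\le\epsilon$. Thus $V_{\theta^*}(h_1)\ge\mathrm{Opt}(\underline D,B)-\epsilon$ in expectation.

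Now extend a history by one outcome drawn from the model. This cannot lower $V_{\theta^*}$ in expectation, because a plan can ignore an ordinary outcome and can read a trial's outcome from the record when it needs it. By the first claim, a higher success probability only helps. So $V_{\theta^*}(h_k)$ is a submartingale under $D$. ∎

### The algorithm

The learner has two parts. A *selector* chooses a model for each episode, with a bias toward high values as in feel-good Thompson sampling [18]. A *forecaster* prices each trial by balancing one-sided bets against a bet on failure. This follows the prediction-market estimator of Appel and Kosoy [1].

Put
$$\gamma=\frac{\epsilon^2}{32d},\qquad K=\left\lceil\frac{2d\ln Q}{\gamma\epsilon}\right\rceil,\qquad g(v)=v+\epsilon v^2 .$$
The selector keeps a distribution $\mu_k$ on $\Gamma^d$. The forecaster keeps a distribution $\rho_i$ on $\Gamma$ for each block. All start uniform.

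In episode $k=1,\dots,K$, draw $\phi\sim\mu_k$. Skip the episode if $\mu_k\{\theta:\theta_i\ge\phi_i\}<\epsilon/d$ for some $i$. This happens with probability at most $\epsilon$. Otherwise, reset and run the plan obtained by backward induction in the model $\phi$.

Before a trial of block $i$, let $v^+\ge v^-$ be the continuation values after success and failure, and put $w=g(v^+)-g(v^-)\ge0$. Choose a forecast $q\in(0,1)$ such that
$$\sum_x\rho_i(x)(x-q)_+=\gamma w\,q(1-q).$$
Such a $q$ exists, since the left side is larger at $q=0$ and vanishes at $q=1-1/Q$. On seeing the outcome $X\in\{0,1\}$, multiply $\rho_i(x)$ by
$$r(x)=1+\frac{(x-q)_+}{q(1-q)}(X-q)>0$$
and normalize. The normalizing factor is $1+\gamma w(X-q)$.

Let $\ell_k(\theta)$ be the sum of $H^2(\max(\theta_i,q),q)$ over the trials of episode $k$, and let $\bar\ell_k=\min(1,\ell_k)$. End the episode early if $\ell_k(\phi)$ reaches 1. This ensures that $\ell_k(\phi)\le3\bar\ell_k(\phi)$. After every episode, skipped or not, set
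$$\mu_{k+1}(\theta)\ \propto\ \mu_k(\theta)\big(1+\gamma V_\theta(h_k)-\bar\ell_k(\theta)/2\big).$$

### Proof of Theorem 6.1

Write $\mathrm{Opt}$ for $\mathrm{Opt}(\underline D,B)$, and define
$$Z=E\sum_{\text{trials}}w(X-q),\qquad \mathcal V=E\sum_k\sum_\theta\mu_k(\theta)V_\theta(h_k),\qquad \mathcal L=E\sum_k\sum_\theta\mu_k(\theta)\bar\ell_k(\theta).$$

*The forecaster.* The factor $r(\theta_i^*)$ is the likelihood ratio of $\max(\theta_i^*,q)$ to $q$. Since the trial succeeds with probability at least $\theta_i^*$, the conditional expectation of $\ln r(\theta^*_i)$ is at least $H^2(\max(\theta_i^*,q),q)$. Each weight $\rho_i(\theta_i^*)$ starts at $1/Q$ and ends at most at 1. Using $\ln(1+y)\le y$ for the normalizing factors, we obtain
$$E\sum_k\ell_k(\theta^*)\le d\ln Q+\gamma Z. \tag{5}$$

*The selector.* We apply the same reasoning to $\mu_k(\theta^*)$, using $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$, as in the usual analysis of multiplicative weights [6]. With Lemma 6.2, this gives
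$$\gamma\mathcal V-\mathcal L/2\ \ge\ \gamma K(\mathrm{Opt}-\epsilon)-K\gamma^2-E\sum_k\ell_k(\theta^*)-d\ln Q .$$
Substituting (5) yields
$$\mathcal V-\frac{\mathcal L}{2\gamma}+Z\ \ge\ K(\mathrm{Opt}-\epsilon-\gamma)-\frac{2d\ln Q}{\gamma}. \tag{6}$$

*One episode.* Follow the continuation value $v$ of the model $\phi$ through an episode that is not skipped. At an ordinary step, $g(v)$ does not decrease in expectation, by convexity. At a trial of block $i$, we have $v=\phi_iv^++(1-\phi_i)v^-$, and $g(v)$ changes by
$$w(X-q)+\big[q\,g(v^+)+(1-q)\,g(v^-)-g(v)\big].$$
If $q\ge\phi_i$, the bracket is nonnegative.

Suppose that $q<\phi_i$. Let $\Delta$ be the change in $v$, and let $H=H(\phi_i,q)$. The bracket equals $g'(v)E_q\Delta+\epsilon E_q\Delta^2$, where $1\le g'(v)\le2$. We have $E_{\phi_i}\Delta=0$ and $|\Delta|\le1$. The identity $a-b=(\sqrt a-\sqrt b)^2+2\sqrt b(\sqrt a-\sqrt b)$ and the Cauchy–Schwarz inequality give
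$$|E_q\Delta|\le H^2+2H\sqrt{E_q\Delta^2}.$$
So the bracket is at least $-(2+4/\epsilon)H^2\ge-5H^2/\epsilon$.

At the end of the episode, $f\ge v-\bar\ell_k(\phi)\ge g(v)-\epsilon-\bar\ell_k(\phi)$. Conditionally on $h_k$ and $\phi$, we therefore have
$$E f(h_{k+1})\ \ge\ V_\phi(h_k)-\epsilon+E\sum_{\text{trials in }k}w(X-q)-\frac{16}{\epsilon}E\,\bar\ell_k(\phi). \tag{7}$$

*Sharing the loss.* Let $y_i$ be the contribution of block $i$ to $\ell_k(\phi)$. Every $\theta$ satisfies $\ell_k(\theta)\ge\sum_{i:\theta_i\ge\phi_i}y_i$. If $\ell_k(\phi)>0$, concavity of $\min(1,\cdot)$ gives
$$\bar\ell_k(\theta)\ \ge\ \frac{\bar\ell_k(\phi)}{\ell_k(\phi)}\sum_{i:\theta_i\ge\phi_i}y_i .$$
Since the episode was not skipped, averaging over $\theta$ shows that
$$\sum_\theta\mu_k(\theta)\bar\ell_k(\theta)\ \ge\ \frac{\epsilon}{d}\,\bar\ell_k(\phi).$$

Now sum (7) over the episodes. Skipping costs at most $\epsilon$ per episode in expectation, and $16d/\epsilon^2=1/(2\gamma)$. As $f$ is a submartingale,
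$$K\,Ef(h_{K+1})\ \ge\ \mathcal V-2\epsilon K+Z-\frac{\mathcal L}{2\gamma}.$$
By (6) and the choice of $K$, we get $Ef(h_{K+1})\ge\mathrm{Opt}-5\epsilon$. The learner takes at most $K(2B+1)$ steps. Rescaling $\epsilon$ completes the proof. ∎

## 7 CONCLUSION

Consider a DM who can reset and who can tell whether anything remains to be found. When discovery is homogeneous, knowing $D$ saves her at most a factor $O(\log B)$ in steps at any fixed accuracy, whatever the task, and on some tasks it saves that much. Up to this factor, budgeted learning with unknown discovery probabilities reduces to planning with known ones. This includes the cases in which HRS show that near-optimal play cannot be learned.

Three questions remain open. For state-dependent discovery, we have placed the exponent of the logarithm between 2 and 3, but have not determined it. We have not optimized the dependence on $\epsilon$ in Theorem 5.1. Finally, our learners plan exactly, and it would be useful to identify classes of tasks for which the same slowdown can be achieved with efficient computation.
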